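# The Data-Driven Newsvendor Problem: Optimal Bounds for Log-Concave Demand

Claude

*Autonomous unpublished manuscript*

Suppose a newsvendor knows her demand only through $N$ independent observations and wants a relative regret of at most $\epsilon$. Levi, Perakis and Uichanco (2015) bounded the failure probability of a biased sample average approximation (SAA) as $\epsilon\to0$, using the weighted mean spread of the demand. This paper removes the bias and improves their exponent by a factor of four, which is best possible. For log-concave demand the new bound holds for every $N$ and $\epsilon$. We then determine what any policy can achieve for this family. Let $\tau\le1/2$ be the optimal stockout probability. Up to universal constants, the sample size needed for confidence $1-\delta$ is
$$\big(\epsilon\,\tau\ln(1/\tau)\big)^{-1/(1+\epsilon)}\ln(1/\delta),$$
whereas SAA needs $(\epsilon\tau\ln(1/\tau))^{-1}\ln(1/\delta)$ observations. The optimal policy extrapolates from two sample quantiles. We also find the exact constants as $\epsilon\to0$ and as $\tau\to0$.

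*Key words:* newsvendor problem; sample average approximation; weighted mean spread; log-concavity; minimax sample complexity

## 1. Introduction

A retailer who pays $b$ for each unit of unmet demand and $h$ for each leftover unit should accept a stockout probability of $\tau=h/(b+h)$. When only past observations are available, the usual rule is SAA, which orders the corresponding sample quantile. An order is *$\epsilon$-optimal* if its expected cost is at most $1+\epsilon$ times the optimal cost. We ask how much data is needed to find such an order with high probability.

Levi, Perakis and Uichanco (2015), henceforth LPU, related this question to the *weighted mean spread* (WMS) of the demand, denoted by $W$. Their main theorem gives a failure probability of roughly $2\exp(-N\epsilon W/4)$ for small $\epsilon$. For log-concave demand with $h\le b$, it yields $2\exp(-N\epsilon\tau/4)$. This leaves open what happens at a fixed $\epsilon$, what the true dependence on $\tau$ is, and whether another policy needs less data. We answer these three questions for log-concave demand.

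### 1.1. Contributions and Insights

**1.1.1. A Finite-Sample WMS Bound.** Unbiased SAA has exponent $N\epsilon W$ to first order, with no monotonicity assumption on the density. For log-concave demand, an explicit version holds for all $N$ and $\epsilon$ (Theorem 2).

**1.1.2. The Sample Size Required by SAA.** The smallest WMS of a log-concave distribution is asymptotic to $\tau\ln(1/\tau)$ as $\tau\to0$. For $\epsilon\le1$, SAA fails with probability at most $2\exp(-\frac14N\epsilon\tau\ln(1/\tau))$ whenever the failure rate is increasing (Theorem 3). No policy that stays within the range of the data has a worst-case exponent of larger order (Theorem 5).

**1.1.3. A Minimax Policy That Needs Polynomially Less Data.** Our main result is that the best exponent over all policies has order $N(\epsilon\tau\ln(1/\tau))^{1/(1+\epsilon)}$, uniformly in $\epsilon\le1$ and $\tau\le1/2$ (Theorems 4 and 5). SAA is therefore optimal up to constants if and only if $\epsilon\ln(1/\tau)$ stays bounded.

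**1.1.4. Exact Constants.** We compute the limiting minimax failure probability for high accuracy and for high service levels (Theorem 6). SAA attains the first limit, and a randomized extrapolation attains the second.

### 1.2. Literature Review

Without assumptions on demand, Levi et al. (2007) and LPU show that SAA needs at most order $\epsilon^{-2}$ observations, and Cheung and Simchi-Levi (2019) give a matching lower bound. Besbes and Mouchtaki (2023) find the exact minimax expected relative regret over all distributions. In their setting a mixture of order statistics is optimal. Our results show that such mixtures can be far from optimal under log-concavity. Recent work also treats censored data (Kumar and Mouchtaki 2026) and risk aversion (Besbes and Rieger 2026).

Faster rates for SAA under local conditions on demand are due to Lin et al. (2022), Lyu et al. (2024) and Chen and Ma (2024). The closest improvement of LPU's log-concave bound is by Zhang et al. (2025, Corollary 3). As summarized by Chen and Ma (2024), it shows for fixed costs that $O((1+\epsilon^{-1/2}+\epsilon^{-1})\ln(1/\delta))$ observations suffice for SAA when demand is continuous with an increasing failure rate. The finite-sample order $1/\epsilon$ is thus already known. We determine the joint dependence on $\epsilon$, $\tau$ and $\delta$ over all policies. By Theorem 5(b), no bound for SAA can match Theorem 4.

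Extrapolation from order statistics is an old idea. Hanson and Koopmans (1964) use two order statistics and the concavity of the inverse cumulative hazard to build one-sided tolerance limits, and we borrow that device. Related estimators appear in extreme value theory (Weissman 1978, de Valk 2016). Our contribution is to control the cost on both sides and to prove that the resulting policy is optimal. The lower bounds use the classical two-point and local asymptotic minimax methods (Tsybakov 2009, van der Vaart 1998).

### 1.3. Outline

Section 2 gives the model and the LPU bounds. Section 3 sharpens the WMS bound. Section 4 derives uniform bounds and introduces the new policy. Section 5 gives matching lower bounds, and Section 6 gives exact constants. Proofs omitted from the text follow the references.

## 2. The Data-Driven Newsvendor Problem

Demand $D$ has a density $f$, a cdf $F$, a survival function $\bar F=1-F$ and a finite mean $\mu$. Set $\beta=b/(b+h)$ and $\tau=1-\beta$. After division by $b+h$, the expected cost is
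$$C(q)=E[\beta(D-q)^++\tau(q-D)^+]=\tau(q-\mu)+E(D-q)^+.\tag{1}$$
It is convex, with $C'(q)=\tau-\bar F(q)\le\tau$. Let $q^*$ be its smallest minimizer, and let $C^*=C(q^*)$. The relative regret is $R(q)=C(q)/C^*-1$. The $\epsilon$-optimal orders form a compact interval $S_\epsilon(F)=\{q:R(q)\le\epsilon\}$.

A *policy* is a possibly randomized map from $N$ independent observations to an order. It may depend on $\epsilon$ and $\tau$. It *fails* if its order lies outside $S_\epsilon(F)$. With $\hat F_N$ the empirical cdf, define
$$\hat Q_N(p)=\inf\{q:\hat F_N(q)\ge1-p\},\qquad 0<p<1.$$
SAA orders $\hat Q_N=\hat Q_N(\tau)$.

DEFINITION 1 (**Weighted Mean Spread, LPU**). The WMS is
$$W=\big(E[D\mid D\ge q^*]-E[D\mid D\le q^*]\big)f(q^*)=\frac{C^*f(q^*)}{\beta\tau}.$$

DEFINITION 2 (**Shape Conditions**). Suppose that the support of $D$ is an interval and $f>0$ on its interior. The distribution has an *increasing failure rate* (IFR) if $f/\bar F$ is nondecreasing there. It has a *decreasing reversed hazard rate* (DRHR) if $f/F$ is nonincreasing there. It belongs to the log-concave family $\mathbb L$ if $\ln f$ is concave there.

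Every member of $\mathbb L$ is IFR and DRHR (Bagnoli and Bergstrom 2005). Like LPU, we allow real-valued demand, so that the normal distribution is covered. Remark EC.1 shows that the lower bounds persist for bounded nonnegative demand.

Replacing $D$ by $-D$ preserves log-concavity and exchanges $b$ and $h$. It turns the smallest sample quantile into the largest, and our proofs apply to either choice. Results on $\mathbb L$ stated for $\tau\le1/2$ therefore cover all costs, with $\tau$ read as $\min\{b,h\}/(b+h)$.

Throughout, we write
$$L=\ln(1/\tau),\qquad\theta=\epsilon\tau L,\qquad\Lambda=\theta^{1/(1+\epsilon)}.$$
For $\epsilon\le1$ we have $\theta\le\Lambda<1$.

### 2.1. The Existing WMS Analysis

THEOREM 1 (**LPU bound; LPU, Theorems 3 and 4**). *Suppose $f$ is continuous and is decreasing on $[q^*,\infty)$. A sample quantile, biased upward by an amount depending on $\epsilon$ and $W$, fails with probability at most $2U(\epsilon)$, where $U(\epsilon)\sim\exp(-\frac14N\epsilon W)$ as $\epsilon\to0$. If $f$ is also log-concave, $W$ can be replaced by $\min\{b,h\}/(b+h)$.*

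The bias confines the order to the part of $S_\epsilon(F)$ on the right of $q^*$. This halves the available margin and costs a factor of four in the exponent. We use both sides of $q^*$, together with a standard tail bound. Let $\phi(x)=x-1-\ln x$, and let
$$\mathrm{kl}(p,v)=p\ln\frac pv+(1-p)\ln\frac{1-p}{1-v}=p\,\phi\Big(\frac vp\Big)+(1-p)\,\phi\Big(\frac{1-v}{1-p}\Big)\ge p\,\phi\Big(\frac vp\Big).\tag{2}$$

LEMMA 1. *Let $V=\bar F(\hat Q_N(p))$. Then $\Pr(V\le v)\le e^{-N\mathrm{kl}(p,v)}$ for $0<v\le p$, and $\Pr(V\ge v)\le e^{-N\mathrm{kl}(p,v)}$ for $p\le v<1$.*

## 3. Finite-Sample WMS Analysis of SAA Accuracy

THEOREM 2 (**Distribution-dependent bound**).

*(a) If $f$ is continuous and positive at $q^*$, then*
$$\Pr(R(\hat Q_N)>\epsilon)\le2\exp\big(-(1-o(1))N\epsilon W\big)\quad\text{as }\epsilon\to0,$$
*where the $o(1)$ term does not depend on $N$.*

*(b) Suppose demand is IFR and DRHR, and let $0<w\le W$. For all $N\ge1$ and $\epsilon>0$,*
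$$\Pr(R(\hat Q_N)>\epsilon)\le\exp\Big(-\frac{N\epsilon w}{1+\sqrt{\epsilon w\,h/b}}\Big)+\exp\Big(-\frac{N\epsilon w}{1+\sqrt{\epsilon w\,b/h}}\Big).\tag{3}$$

The policy does not need to know $W$ or $\epsilon$. As an illustration, take the first entry of LPU's Table 1: uniform demand, $\beta=0.9$, $\epsilon=0.02$ and confidence 81.8%. Their asymptotic bound calls for 956 observations. With $w=W=1/2$, inequality (3) proves that 281 suffice.

## 4. Uniform Bounds for Log-Concave Distributions

This section uses only the IFR property. Define $y(t)$ for $t>0$ by $\bar F(y(t))=e^{-t}$. Then $q^*=y(L)$, and $D=y(T)$ for a unit exponential variable $T$. The derivative $y'(t)=\bar F(y(t))/f(y(t))$ is the reciprocal of the failure rate, so $y$ is increasing and concave. At a kink of $y$, this formula selects a supergradient. A change of variables gives
$$C^*=\tau\int_0^L(1-e^{-s})y'(s)\,ds+\beta\int_L^\infty e^{-s}y'(s)\,ds,\tag{4}$$
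$$C(y(t))-C^*=\int_L^t(\tau-e^{-r})y'(r)\,dr.\tag{5}$$

LEMMA 2. *For IFR demand:*

*(i) $C^*\ge\frac\tau2(1-e^{-r})\min\{r,L\}\,y'(r)$ for all $r>0$;*

*(ii) $C^*\ge\tau\,(y(L)-y(1))$;*

*(iii) $R(y(z))\le\dfrac{e^{-z}y'(z)}{C^*}\le\dfrac{e^{-z}}{\tau(z-1)}$ for $1<z\le L$.*

### 4.1. Probability Bound for SAA

Let $w(\tau)$ be the infimum of $W$ over $\mathbb L$. LPU (Proposition 1 and the proof of Proposition 2) reduce this infimum to truncated exponential densities. Their calculation gives
$$w(\tau)=\min_{-1/\tau\le\eta\le1/\beta}\frac{(\tau^{-1}+\eta)\ln(1+\eta\tau)+(\beta^{-1}-\eta)\ln(1-\eta\beta)}{\eta^2},$$
with the ratio extended by continuity. They bound it below by $\min\{\beta,\tau\}$, which loses a logarithmic factor.

PROPOSITION 1. *We have $0<\tau(L-\beta)/\beta\le w(\tau)\le\tau L/\beta$. Hence $w(\tau)\sim\tau\ln(1/\tau)$ as $\tau\to0$.*

*Proof.* Keep only the first term of (4), and use $y'(s)\ge y'(L)=\tau/f(q^*)$ for $s\le L$. This gives $C^*\ge\tau^2(L-\beta)/f(q^*)$, which is the lower bound. The unit exponential distribution has $C^*=\tau L$ and $f(q^*)=\tau$, which gives the upper bound. Q.E.D.

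The same logarithm appears in a finite-sample guarantee.

THEOREM 3 (**Uniform bound for SAA**). *For IFR demand, $\tau\in(0,1)$, $\epsilon\in(0,1]$ and $N\ge1$,*
$$\Pr(R(\hat Q_N)>\epsilon)\le2\exp\big(-\tfrac14N\epsilon\tau\ln(1/\tau)\big).$$

### 4.2. Probability Bound for an Extrapolated Policy

By Lemma 2(ii), exceeding $q^*$ by $\epsilon(y(L)-y(1))$ units costs at most $\epsilon C^*$. A policy can use this allowance to extrapolate from a lower quantile, which takes less data to estimate. Concavity of $y$ prevents the extrapolated order from falling too short.

PROPOSITION 2 (**Extrapolation**). *Let demand be IFR and let $\epsilon\in(0,1]$. Suppose that $1\le t_1\le t_2\le L$ and $z:=(1+\epsilon)t_2-\epsilon t_1\ge\ln(2/\theta)$. Then $q=y(t_2)+\epsilon\,(y(t_2)-y(t_1))$ is $\epsilon$-optimal.*

*Proof.* If $q\ge q^*$, then $C'\le\tau$ and Lemma 2(ii) give
$$C(q)-C^*\le\tau(q-q^*)\le\tau\epsilon\,(y(L)-y(1))\le\epsilon C^*.$$
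Now suppose $q<q^*$. Since $t_2=(z+\epsilon t_1)/(1+\epsilon)$, concavity gives $y(z)\le q$. Hence $z<L$ and $R(q)\le R(y(z))$. Also,
$$z-1\ge L-\ln(\epsilon L/2)-1\ge L-\ln(L/2)-1\ge L/2.$$
Lemma 2(iii) now gives $R(q)\le(\theta/2)/(\tau L/2)=\epsilon$. Q.E.D.

Define the *extrapolated policy* by
$$\hat Q_N^{\rm ext}=\begin{cases}\hat Q_N(\tau),&\Lambda<20\tau,\\[2pt] \hat Q_N(\Lambda/8)+\epsilon\big(\hat Q_N(\Lambda/8)-\hat Q_N(1/4)\big),&\Lambda\ge20\tau.\end{cases}$$

THEOREM 4 (**Extrapolation bound**). *For IFR demand, and in particular for log-concave demand, and for all $\tau\in(0,\frac12]$, $\epsilon\in(0,1]$ and $N\ge1$,*
$$\Pr\big(R(\hat Q_N^{\rm ext})>\epsilon\big)\le4\exp\Big(-\frac N{40}\big(\epsilon\tau\ln(1/\tau)\big)^{1/(1+\epsilon)}\Big).$$

## 5. Implications for the Required Sample Size

The exponents in Theorems 3 and 4 are tight up to universal constants.

THEOREM 5 (**Lower bounds**). *There is a universal constant $K$ such that, for all $\tau\in(0,\frac12]$, $\epsilon\in(0,1]$ and $N\ge1$:*

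*(a) every policy fails with probability at least $\frac14e^{-KN\Lambda}$ under some $F\in\mathbb L$;*

*(b) every policy that never orders more than the largest observation fails with probability at least $\frac14e^{-KN\theta}$ under some $F\in\mathbb L$.*

Part (b) covers SAA, biased sample quantiles, and all mixtures and convex combinations of order statistics.

Let $P_N^{\rm SAA}$ be the supremum over $\mathbb L$ of the failure probability of SAA. Let $P_N^*$ be the infimum of the corresponding supremum over all policies. Let $N^{\rm SAA}$ and $N^*$ be the least $N$ at which these quantities are at most $\delta$.

COROLLARY 1. *For $\tau\le1/2$, $\epsilon\le1$ and $\delta\le1/8$, up to universal constant factors,*
$$N^*\asymp\frac{\ln(1/\delta)}{(\epsilon\tau\ln(1/\tau))^{1/(1+\epsilon)}},\qquad N^{\rm SAA}\asymp\frac{\ln(1/\delta)}{\epsilon\tau\ln(1/\tau)}.$$
*The same holds with the IFR family in place of $\mathbb L$.*

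*Proof.* Solve the bounds of Theorems 3–5 for $N$, using $\ln(1/(4\delta))\ge\frac13\ln(1/\delta)$ and $\theta\le\Lambda<1$. Q.E.D.

The ratio $N^{\rm SAA}/N^*$ has order $\Lambda/\theta$, and
$$\ln(\Lambda/\theta)=\frac{\epsilon L-\epsilon\ln(\epsilon L)}{1+\epsilon}.$$
The ratio is therefore bounded exactly when $\epsilon L$ is bounded. For fixed $\epsilon$, it grows like $\tau^{-\epsilon/(1+\epsilon)}$ up to a logarithmic factor.

## 6. Exact Comparison of SAA to Other Data-Driven Policies

Let $\Phi$ denote the standard normal cdf.

THEOREM 6 (**Exact limits**). *Fix $\kappa>0$.*

*(a) Fix $\tau$, and let $\epsilon\to0$ with $N\epsilon\to\kappa$. Then $P_N^*$ and $P_N^{\rm SAA}$ both converge to $2\Phi\big(-\sqrt{2\kappa w(\tau)}\big)$.*

*(b) Fix any $\epsilon>0$, and let $\tau\to0$ with $N\Lambda\to\kappa\,e^{\epsilon/(1+\epsilon)}$. Then $P_N^*\to1/(1+e^\kappa)$.*

*(c) Fix any $\epsilon>0$, and let $\tau\to0$ with $N\theta\to\kappa$. Then $P_N^{\rm SAA}\to e^{-\kappa}$.*

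Since $P_N^*$ is nonincreasing in $N$, it follows for each fixed $\delta<1/2$ that
$$N^*\sim\frac{\Phi^{-1}(1-\delta/2)^2}{2\epsilon\,w(\tau)}\quad(\epsilon\to0),\qquad N^*\sim\Big(\frac{e^{\epsilon}}{\epsilon\tau\ln(1/\tau)}\Big)^{1/(1+\epsilon)}\ln\frac{1-\delta}{\delta}\quad(\tau\to0).$$

Letting $\kappa\to\infty$ in part (a) shows that the leading constant in Theorem 2 is best possible. No policy has a failure bound $c_1e^{-c_2N\epsilon W}$ with $c_2>1$ that holds for all $F\in\mathbb L$, all $N$ and all small $\epsilon$.

Part (b) also describes samples that are too small to reach the critical quantile. Let $N=\lceil\tau^{-a}\rceil$ with $0<a<1$, and let $\tau\to0$. Any cost ratio above $1/a$ can then be guaranteed with probability tending to one, and no ratio below $1/a$ can. Under exponential demand, the cost ratio of SAA tends to infinity in probability, by (EC.3).

## 7. Conclusions

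For log-concave demand, we have determined the necessary sample size up to universal constants, and exactly in two limits. SAA is asymptotically optimal when high accuracy is required. When $\epsilon\ln(1/\tau)$ is large, extrapolation needs much less data than any order statistic. The constants in Theorems 4 and 5 are not optimized. We have not found the exact constant when $\tau\to0$ and $\epsilon\ln(1/\tau)$ has a positive finite limit.

## References

M. Bagnoli and T. Bergstrom. Log-concave probability and its applications. *Economic Theory*, 26:445–469, 2005.

O. Besbes and O. Mouchtaki. How big should your data really be? Data-driven newsvendor: Learning one sample at a time. *Management Science*, 69(10), 2023.

O. Besbes and A. Rieger. Beyond expected profit: How risk aversion alters learning in the data-driven newsvendor. arXiv:2611.04310, 2026.

Z. Chen and W. Ma. Survey of data-driven newsvendor: Unified analysis and spectrum of achievable regrets. arXiv:2409.03505, 2024 (revised version).

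W. C. Cheung and D. Simchi-Levi. Sampling-based approximation schemes for capacitated stochastic inventory control models. *Mathematics of Operations Research*, 44(2):668–692, 2019.

C. de Valk. Approximation of high quantiles from intermediate quantiles. arXiv:1307.6501v4, 2016.

D. L. Hanson and L. H. Koopmans. Tolerance limits for the class of distributions with increasing hazard rates. *Annals of Mathematical Statistics*, 35(4):1561–1570, 1964.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

R. Kumar and O. Mouchtaki. What is the value of censored data? An exact analysis for the data-driven newsvendor. arXiv:2602.16842, 2026.

R. Levi, G. Perakis, and J. Uichanco. The data-driven newsvendor problem: New bounds and insights. *Operations Research*, 63(6):1294–1306, 2015.

R. Levi, R. Roundy, and D. B. Shmoys. Provably near-optimal sampling-based policies for stochastic inventory control models. *Mathematics of Operations Research*, 32(4):821–839, 2007.

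M. Lin, W. T. Huh, H. Krishnan, and J. Uichanco. Data-driven newsvendor problem: Performance of the sample average approximation. *Operations Research*, 2022. doi:10.1287/opre.2022.2307.

J. Lyu, S. Yuan, B. Zhou, and Y. Zhou. Regret optimality of sample average approximation for data-driven newsvendor problems: A general optimization perspective. arXiv:2407.04900, 2024.

A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

A. W. van der Vaart. *Asymptotic Statistics.* Cambridge University Press, 1998.

I. Weissman. Estimation of parameters and large quantiles based on the $k$ largest observations. *Journal of the American Statistical Association*, 73:812–815, 1978.

K. Zhang, X. Gao, Z. Wang, and S. X. Zhou. Sampling-based approximation for series inventory systems. *Management Science*, 2025. doi:10.1287/mnsc.2022.01876.

---

# Electronic Companion: Proofs

## EC.1. Proof of Lemma 1

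For observations $D^1,\dots,D^N$, the variables $V_i=\bar F(D^i)$ are independent and uniform on $(0,1)$. At least $Np$ observations are at or above $\hat Q_N(p)$, and at least $N(1-p)$ are at or below it. Thus $V\le v$ implies $\#\{i:V_i\le v\}\ge Np$, and $V\ge v$ implies $\#\{i:V_i<v\}\le Np$. Both counts are binomial with parameters $(N,v)$. In the stated ranges of $v$, the Chernoff–Hoeffding inequality (Hoeffding 1963, Theorem 1) bounds each of these binomial tails by $e^{-N\mathrm{kl}(p,v)}$. Q.E.D.

## EC.2. Proof of Theorem 2

**(a)** The minimizer $q^*$ is unique, so the endpoints $q_\pm$ of $S_\epsilon(F)$ tend to $q^*$. By continuity of $f$ at $q^*$, we have $\epsilon C^*\sim f(q^*)(q_\pm-q^*)^2/2$. Therefore
$$\mathrm{kl}(\tau,\bar F(q_\pm))\sim\frac{f(q^*)^2(q_\pm-q^*)^2}{2\beta\tau}\sim\epsilon W.$$
Apply Lemma 1 at both endpoints.

**(b)** Define $x(v)$ by $\bar F(x(v))=v$. For $s\le\tau$, the IFR property gives $f(x(s))\ge sf(q^*)/\tau$. Hence, for $v\le\tau$,
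$$wR(x(v))\le\frac{f(q^*)}{\beta\tau}\int_v^\tau\frac{\tau-s}{f(x(s))}\,ds\le A(v):=\int_v^\tau\frac{\tau-s}{\beta s}\,ds.$$
As $v$ falls from $\tau$ to $0$, $A(v)$ rises from $0$ to $\infty$. Let $v_1$ solve $A(v_1)=\epsilon w$. Then $x(v)$ is $\epsilon$-optimal for all $v\in[v_1,\tau]$.

We have $A(v)\ge(\tau-v)^2/(2\beta\tau)$ and $\mathrm{kl}(\tau,v)=\int_v^\tau\frac{\tau-s}{s(1-s)}\,ds$. It follows that
$$\frac{d\,\mathrm{kl}(\tau,v)}{dA}=\frac{\beta}{1-v}=\frac1{1+(\tau-v)/\beta}\ge\frac1{1+\sqrt{2A\,h/b}}.$$
Integrating and applying Jensen's inequality,
$$\mathrm{kl}(\tau,v_1)\ge\int_0^{\epsilon w}\frac{dA}{1+\sqrt{2A\,h/b}}\ge\frac{\epsilon w}{1+\frac23\sqrt{2\epsilon w\,h/b}}\ge\frac{\epsilon w}{1+\sqrt{\epsilon w\,h/b}}.$$

Since $D$ is DRHR, $-D$ is IFR. It has the same WMS once $b$ and $h$ are exchanged. The same argument gives $v_2\in(\tau,1)$ such that $x(v)$ is $\epsilon$-optimal for $v\in[\tau,v_2]$ and $\mathrm{kl}(\tau,v_2)\ge\epsilon w/(1+\sqrt{\epsilon w\,b/h})$. Lemma 1 proves (3). Q.E.D.

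For later use, note that $v_1$ and $v_2$ depend only on $\tau$ and $\epsilon w$, and that
$$|v_i-\tau|\sim\sqrt{2\beta\tau\epsilon w}\quad\text{as }\epsilon\to0.\tag{EC.1}$$

## EC.3. Proof of Lemma 2

**(i)** In (4), discard the range $s>r$ and use $y'(s)\ge y'(r)$ for $s\le r$. If $r\le L$, concavity of $1-e^{-s}$ gives $\int_0^r(1-e^{-s})\,ds\ge r(1-e^{-r})/2$, which proves the claim. If $r>L$, this inequality at $L$ and the bound $\beta=\tau(e^L-1)\ge\tau L$ give
$$\frac{C^*}{y'(r)}\ge\frac{\tau L}2(1-e^{-L})+\beta(e^{-L}-e^{-r})\ge\frac{\tau L}2(1-e^{-r}).$$

**(ii)** By (1), $C^*\ge\tau(y(L)-\mu)$. By Jensen's inequality, $\mu=Ey(T)\le y(1)$.

**(iii)** By (5), $C(y(z))-C^*\le y'(z)\int_z^Le^{-r}dr\le e^{-z}y'(z)$. By (ii) and concavity, $C^*\ge\tau(y(z)-y(1))\ge\tau(z-1)y'(z)$. Q.E.D.

## EC.4. Proof of Theorem 3

By (5) and Lemma 2(i),
$$R(y(t))\le B(t):=2\int_L^t\frac{1-e^{L-r}}{(1-e^{-r})\min\{r,L\}}\,dr.$$
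For $t<L$, the inequalities $e^{L-r}-1\ge L-r$ and $1-e^{-r}\le r$ give
$$B(t)\ge2\int_t^L\frac{L-r}{r^2}\,dr=2\phi(L/t)\ge\ln^2(L/t).\tag{EC.2}$$
The function $B$ rises from $0$ to $\infty$ as $t$ moves from $L$ toward $0$ or toward $\infty$. Let $t_-<L<t_+$ solve $B(t_\pm)=\epsilon$. Every $y(t)$ with $t\in[t_-,t_+]$ is $\epsilon$-optimal.

Let
$$k(t)=\mathrm{kl}(\tau,e^{-t})=\tau\int_L^t\frac{1-e^{L-r}}{1-e^{-r}}\,dr.$$
On either side of $L$ we have $dk/dB=\tau\min\{t,L\}/2$. Hence $k(t_+)=\theta/2$. For $t<L$, (EC.2) gives $t\ge Le^{-\sqrt{B(t)}}$. By Jensen's inequality,
$$k(t_-)\ge\frac{\tau L}2\int_0^\epsilon e^{-\sqrt B}\,dB\ge\frac\theta2\,e^{-2\sqrt\epsilon/3}\ge\frac\theta4,$$
because $2/3<\ln2$. Lemma 1 completes the proof. Q.E.D.

## EC.5. Proof of Theorem 4

**Case 1: $\Lambda<20\tau$.** By Theorem 3, it suffices to show that $\theta\ge\Lambda/10$. Put $x=\epsilon L$. If $x\ge2$, then $\theta\ge2\tau>\Lambda/10$. If $x<2$, use
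$$\theta/\Lambda=\theta^{\epsilon/(1+\epsilon)}\ge\theta^\epsilon=e^{-x}x^\epsilon.$$
For $1\le x<2$, this is at least $e^{-2}$. The same holds for $x<1$, since $x^\epsilon=\exp(x\ln x/L)\ge\exp(-1/(e\ln2))>e^{-1}$. Finally, $e^{-2}>1/10$.

**Case 2: $\Lambda\ge20\tau$.** Write $\hat Q_N(1/4)=y(T_1)$ and $\hat Q_N(\Lambda/8)=y(T_2)$. Since $\Lambda<1$, we have $T_1\le T_2$. Consider the event
$$\frac18\le e^{-T_1}\le\frac1e,\qquad\frac\Lambda{20}\le e^{-T_2}\le\frac\Lambda4.$$
On this event, $1\le T_1\le T_2\le L$ and
$$e^{-(1+\epsilon)T_2+\epsilon T_1}\le(\Lambda/4)^{1+\epsilon}8^\epsilon=2^\epsilon\theta/4\le\theta/2.$$
Proposition 2 then shows that the order is $\epsilon$-optimal.

By Lemma 1 and (2), each of the four inequalities defining the event is violated with probability at most $e^{-Nc}$. The respective values of $c$ are
$$\mathrm{kl}(\tfrac14,\tfrac18)>0.057,\quad\mathrm{kl}(\tfrac14,\tfrac1e)>0.031,\quad\tfrac\Lambda8\phi(\tfrac25)>0.039\Lambda,\quad\tfrac\Lambda8\phi(2)>0.038\Lambda.$$
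All four exceed $\Lambda/40$, and a union bound finishes the proof. Q.E.D.

## EC.6. Proof of Theorem 5

We use the Bretagnolle–Huber inequality (Tsybakov 2009, Lemma 2.6): for probability measures $P,Q$ and any event $A$, $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$. It yields the following *two-point bound*. If $S_\epsilon(F)$ and $S_\epsilon(G)$ are disjoint, then every policy fails with probability at least $\frac14e^{-N\mathrm{KL}(G\|F)}$ under $F$ or under $G$.

Let $F_0$ be the unit exponential distribution. By (1), it has $q^*=L$, $C^*=\tau L$ and $R(q)=\phi(e^{L-q})/L$ for $q\ge0$. Let $\xi>1$ solve $\phi(\xi)=\epsilon L$, and put $q_0=\ln(1/(\tau\xi))$. If $q_0>0$, it is the left endpoint of $S_\epsilon(F_0)$. In that case, a policy that never exceeds the largest observation satisfies
$$\Pr\nolimits_{F_0}(\text{failure})\ge(1-\tau\xi)^N.\tag{EC.3}$$

Let $G_s\in\mathbb L$ be $F_0$ conditioned on $[0,s]$. Its mean is $\mu_s=1-s/(e^s-1)\in(0,s)$.

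LEMMA EC.1. *Suppose $s>0$ and $(1+\epsilon)s-\epsilon\mu_s<q_0$. Let $\rho=(1-e^{-s})^N$. Then every policy fails with probability at least $\rho/(1+\rho)$ under $F_0$ or under $G_s$.*

*Proof.* Under $G_s$ we have $C(q)=\tau(q-\mu_s)$ for $q\ge s$, so $C^*\le\tau(s-\mu_s)$. Every element of $S_\epsilon(G_s)$ is therefore at most $s+\epsilon(s-\mu_s)<q_0$. Hence $q_0>0$, and $S_\epsilon(G_s)$ is disjoint from $S_\epsilon(F_0)$.

Under $F_0$, all observations lie in $[0,s]$ with probability $\rho$. Given this event, they form a sample from $G_s$. If $\delta$ is the larger of the two failure probabilities, then $\delta\ge\rho(1-\delta)$. Q.E.D.

We now consider three cases, which together cover all parameter values.

**Case 1: $\epsilon L<1/64$.** Let $a=8\sqrt{\epsilon L}<1$ and $Z=1-\tau a\ge1/2$. Let $F_1\in\mathbb L$ have density
$$f_1(x)=\frac1Z\exp\Big(-x-\frac a{1-a}(x-L)^+\Big),\qquad x\ge0.$$
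Its optimal order solves $1-e^{-q}=\beta Z$. It therefore equals $L-d$, where $d=\ln(1+\beta a)\ge a\ln(3/2)>0.4a$. Since $f_1(x)\le e^{-x}/Z$, its optimal cost is at most $\tau L/Z$.

On $[L-d,L]$, the densities of $F_0$ and $F_1$ are at least $\tau$ and $\tau/Z$, respectively. Since $C''=f$, the midpoint $L-d/2$ has relative regret at least $d^2/(8L)>\epsilon$ under both distributions. It therefore separates the two $\epsilon$-optimal intervals. Using $-\ln Z\le\tau a/Z$, we get
$$\mathrm{KL}(F_1\|F_0)=-\ln Z-\frac{\tau a(1-a)}Z\le\frac{\tau a^2}Z\le128\,\theta.$$
Since $\theta\le\Lambda$, the two-point bound proves both (a) and (b).

**Case 2: $\epsilon L\ge1/64$ and $\Lambda\le1/160$.** The ratio $\phi(u)/u$ increases for $u\ge1$ and exceeds $1/80$ at $u=5/4$. Hence $\phi(80\epsilon L)>\epsilon L$, which gives $\tau\xi<80\theta\le1/2$. Part (b) follows from (EC.3) and the inequality $1-u\ge e^{-2u}$ on $[0,\frac12]$.

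For (a), choose $s$ with $e^{-s}=80\Lambda\le1/2$. Then $e^{-(1+\epsilon)s}\ge80\theta>\tau\xi$, so $(1+\epsilon)s<q_0$. Lemma EC.1 gives a failure probability of at least $\frac12e^{-160N\Lambda}$.

**Case 3: $\Lambda>1/160$.** Here $\tau L\ge\theta\ge\Lambda^2>160^{-2}$, so $\tau$ exceeds a universal constant $\tau_0>0$. For standard normal demand, $C(q)\ge\tau|q|$ and $C^*\le C(0)<1/2$. Hence $S_\epsilon\subset(-1/\tau,1/\tau)$. The unit-variance normal distributions with means $0$ and $2/\tau$ thus have disjoint $\epsilon$-optimal intervals. Their divergence is $2/\tau^2\le(2\cdot160^2/\tau_0^2)\,\theta$. The two-point bound again proves both parts. Q.E.D.

REMARK EC.1. Condition the distributions above on $[-M,M]$. This preserves log-concavity. As $M\to\infty$, the laws converge in total variation and the convex cost functions converge pointwise, so the endpoints of $S_\epsilon$ converge. For fixed $N$, $\epsilon$ and $\tau$, the lower bounds thus hold with arbitrarily small loss for compactly supported distributions. These distributions, or their reflections, can be translated into $[0,\infty)$. The family used for Theorem 6(a) below already has compact support.

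## EC.7. Proof of Theorem 6

**Part (a), upper bound.** Apply the proof of Theorem 2(b) with $w=w(\tau)$. For every $F\in\mathbb L$, SAA succeeds when $V=\bar F(\hat Q_N)$ lies in $[v_1,v_2]$. The variable $V$ is a uniform order statistic whose law does not depend on $F$, and $\sqrt N(V-\tau)$ converges in law to $\mathcal N(0,\beta\tau)$. By (EC.1),
$$\limsup P_N^{\rm SAA}\le2\Phi\big(-\sqrt{2\kappa w(\tau)}\big).$$

**Part (a), lower bound.** We use the local asymptotic minimax theorem (van der Vaart 1998, Theorem 8.11) in the following form. Suppose that a family $(f_a)$ is differentiable in quadratic mean at $a=0$, with Fisher information $I>0$. Suppose that $q(a)$ is differentiable at $0$, and that $\sigma^2=q'(0)^2/I>0$. Then, for any estimators $\pi_N$ and any $c>0$,
$$\sup_{H\subset\mathbb R\text{ finite}}\ \liminf_{N\to\infty}\ \max_{u\in H}\ \Pr\nolimits_{u/\sqrt N}\Big(\sqrt N\,\big|\pi_N-q(u/\sqrt N)\big|>c\Big)\ge2\Phi(-c/\sigma).\tag{EC.4}$$
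Randomized estimators are covered by appending an independent uniform variable to each observation.

Fix a log-concave density $f$, and let $f_0(x)\propto f(x)e^{-x^2/M}\mathbf 1\{|x|\le M\}$. The density $f$ is continuous and positive in the interior of its support. Together with dominated convergence, this gives $W(f_0)\to W(f)$ as $M\to\infty$.

Fix $M$. Let $m$ and $C_0^*$ be the optimal order and cost under $f_0$. Let $\psi$ be a smooth function close to $\mathbf 1\{x\le m\}$ in $L^2(f_0)$, and set $f_a\propto f_0e^{a\psi}$. Since $\psi''$ is bounded on $[-M,M]$, the factor $e^{-x^2/M}$ keeps $f_a$ log-concave for small $|a|$. This exponential family is differentiable in quadratic mean, with $I=\mathrm{Var}_0\,\psi(D)$. By the implicit function theorem, its optimal order $q(a)$ satisfies
$$q'(0)=-\frac{\mathrm{Cov}_0(\psi(D),\mathbf 1\{D\le m\})}{f_0(m)}.$$
Thus $\sigma^2\to\beta\tau/f_0(m)^2$ as $\psi$ approaches the indicator.

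Fix $\psi$ and $c>\sqrt{2\kappa C_0^*/f_0(m)}$. The density $f_a(x)$ is jointly continuous near $(0,m)$, and the optimal cost is continuous in $a$. For $a=u/\sqrt N$ with $u$ fixed, the relative regret at $q(a)\pm c/\sqrt N$ is therefore
$$(1+o(1))\frac{f_0(m)c^2}{2NC_0^*},$$
which exceeds $\epsilon$ for large $N$. By convexity, the event in (EC.4) then implies failure. Hence $\liminf P_N^*\ge2\Phi(-c/\sigma)$.

Let $c$ decrease to its lower limit and let $\psi$ approach the indicator. Then $c/\sigma\to\sqrt{2\kappa W(f_0)}$. Finally, let $M\to\infty$ and let $W(f)$ approach $w(\tau)$. Since $P_N^*\le P_N^{\rm SAA}$, part (a) follows.

**Part (b), lower bound.** Define $s$ by $(1+\epsilon)s-\epsilon=\ln(1/\theta)$. Then $Ne^{-s}\to\kappa$ and $s\sim L/(1+\epsilon)$. Since $\epsilon L\to\infty$, we have $\xi\sim\epsilon L$, so $q_0=\ln(1/\theta)+o(1)$. For fixed $\eta>0$,
$$(1+\epsilon)(s-\eta)-\epsilon\mu_{s-\eta}=\ln(1/\theta)-(1+\epsilon)\eta+o(1),$$
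which is less than $q_0$ for small $\tau$. Lemma EC.1 applies at $s-\eta$, with $\rho\to\exp(-\kappa e^\eta)$. Letting $\eta\to0$ gives $\liminf P_N^*\ge p$, where $p=1/(1+e^\kappa)$.

**Part (b), upper bound.** Write $\hat Q_N(e^{-1-1/L})=y(T_1)$, and write the largest observation as $y(T_2)$. Put $\gamma=L^{-1/2}$ and
$$Q_\lambda=y(T_2)+\lambda\,(y(T_2)-y(T_1)),\qquad Z_\lambda=(1+\lambda)T_2-\lambda T_1.$$
The policy orders $Q_{\epsilon+\gamma}$ with probability $p$ and $Q_\epsilon$ otherwise, independently of the data. All estimates below are uniform over IFR distributions.

The law of $(T_1,T_2)$ does not depend on $F$. For each real $x$,
$$\Pr(T_2-s\le x)=(1-e^{-s-x})^N\to\exp(-\kappa e^{-x}).\tag{EC.5}$$
Also, $N/L^2\to\infty$. By Lemma 1, the bound $\mathrm{kl}(u,v)\ge2(u-v)^2$ and (EC.5), the event
$$\mathcal G=\{1\le T_1\le1+2/L,\ \ |T_2-s|\le L^{1/4}\}$$
has probability $1-o(1)$. On $\mathcal G$, both $Z_\epsilon$ and $Z_{\epsilon+\gamma}$ equal $(1+o(1))L$, and
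$$Z_\epsilon=\ln(1/\theta)+(1+\epsilon)(T_2-s)+o(1),\qquad Z_{\epsilon+\gamma}-\ln(1/\theta)\to\infty.\tag{EC.6}$$
The second statement holds because $\gamma(T_2-T_1)$ has order $L^{1/2}$.

The policy commutes with increasing affine maps, and these maps preserve relative regret. We may therefore assume that $y(1)=0$ and $q^*=y(L)=1$. Lemma 2(ii) then gives $C^*\ge\tau$. Put $s'=s+L^{1/4}$, which is less than $L$ for small $\tau$.

Work on $\mathcal G$, with $\lambda\in\{\epsilon,\epsilon+\gamma\}$. If $Q_\lambda\ge1$, then
$$R(Q_\lambda)\le Q_\lambda-1\le(1+\lambda)y(s')-1.\tag{EC.7}$$
If $Q_\lambda<1$, concavity gives $y(Z_\lambda)\le Q_\lambda$, so $Z_\lambda<L$. Lemma 2(iii) and concavity then give
$$R(Q_\lambda)\le\epsilon\cdot\frac{e^{-Z_\lambda}}\theta\cdot Ly'(Z_\lambda),\qquad Ly'(Z_\lambda)\le\frac L{Z_\lambda-1}=1+o(1).\tag{EC.8}$$
We distinguish two kinds of distributions.

*Case A: $(1+\epsilon+\gamma)y(s')\le1+\epsilon$.* By (EC.7), neither order fails by being too large. By (EC.6) and (EC.8), $Q_{\epsilon+\gamma}$ succeeds on $\mathcal G$ for small $\tau$, and $Q_\epsilon$ can fail on $\mathcal G$ only if $T_2-s\le o(1)$. By (EC.5), the failure probability is at most $(1-p)e^{-\kappa}+o(1)=p+o(1)$.

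*Case B: $(1+\epsilon+\gamma)y(s')>1+\epsilon$.* Then $1-\gamma<y(s')\le1$. By (EC.7), $Q_\epsilon$ does not fail by being too large. If $Q_\epsilon<1$, then $s'<Z_\epsilon<L$ and $Z_\epsilon-s'\sim\epsilon L/(1+\epsilon)$. Concavity gives
$$Ly'(Z_\epsilon)\le\frac{L\,(1-y(s'))}{Z_\epsilon-s'}=O(\gamma).$$
By (EC.6) and (EC.8), failure of $Q_\epsilon$ requires $e^{-(1+\epsilon)(T_2-s)}\ge c/\gamma$, for a constant $c>0$ depending only on $\epsilon$. This has probability $o(1)$ by (EC.5). The other order is used with probability $p$, so the failure probability is again at most $p+o(1)$. This proves part (b).

**Part (c).** Since $\tau\xi\sim\theta$, inequality (EC.3) gives $\liminf P_N^{\rm SAA}\ge e^{-\kappa}$.

For the upper bound, note that $N\tau=N\theta/(\epsilon L)\to0$. For small $\tau$, SAA therefore orders the largest observation $y(T_2)$, and $\Pr(T_2>L)\le N\tau\to0$. Fix $\eta>0$. If $\ln(1/\theta)+\eta\le T_2\le L$, then Lemma 2(iii) gives
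$$R(y(T_2))\le\frac{\epsilon e^{-\eta}L}{\ln(1/\theta)-1},$$
which is at most $\epsilon$ for small $\tau$. Finally, $\Pr(T_2<\ln(1/\theta)+\eta)\to\exp(-\kappa e^{-\eta})$. Letting $\eta\to0$ completes the proof. Q.E.D.
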